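# A Short Proof of Model Selection for Generic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit model selection for stochastic contextual bandits with nested function classes, under realizability and separability. The main theorem of Ghosh, Sankararaman and Ramchandran says that their Adaptive Contextual Bandit (`ACB`) algorithm matches, up to an additive cost, a base algorithm that knows the true class. We give a short, self-contained proof for the same algorithm. Two exponential moments of the excess loss, one from the training data and one from the test data, cancel, and Markov's inequality then identifies the class. The cost as originally printed is false for some parameter values, as we show by counterexample. We prove a corrected cost, which is independent of the horizon and implies the printed bound on every fixed instance once the horizon is large. The same moment bound gives a variant with optimal cost for arbitrary base algorithms.

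## I. Introduction

In a contextual bandit, an agent repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action alone. If the mean reward function $f^*$ belongs to a known finite class $\mathcal F$, then `FALCON` [2] has regret $\widetilde O(\sqrt{KT\log|\mathcal F|})$ over $T$ rounds. In model selection, the agent is given only a chain $\mathcal F_1\subset\dots\subset\mathcal F_M$. It should pay for the smallest class $\mathcal F_{d^*}$ that contains $f^*$, without knowing $d^*$.

Ghosh, Sankararaman and Ramchandran [1] study this problem when the classes that miss $f^*$ are separated from it by a gap $\Delta$. Their algorithm `ACB` picks a class in each epoch by a hold-out test and passes it to a base algorithm $\mathcal A_{CB}$. Their main result [1, Theorem 2] states that, with probability at least $1-2M\delta$,

$$
R(T)\le C\max\Big\{\frac{\log T}{\Delta^2},\ \log|\mathcal F_M|,\ \log\frac1\delta\Big\}+R_{\mathcal A_{CB}(\mathcal F_{d^*})}(T). \tag{1}
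$$

For `FALCON`, the last term becomes $O(\sqrt{KT\log(|\mathcal F_{d^*}|T/\delta)})$, with a further failure probability $\delta$.

**A necessary correction:** With $C$ an absolute constant, (1) does not hold for all parameter values, and no algorithm satisfies its `FALCON` form (Proposition 1). We therefore prove the theorem with the first term replaced by a constant multiple of

$$
T_0=C_0\max\Big\{\frac{\log(2/\Delta)}{\Delta^2},\ \frac{\log(|\mathcal F_M|/\delta)}{\Delta},\ \log^2\frac{|\mathcal F_{d^*}|}{\delta}\Big\}, \tag{2}
$$

where $C_0$ is a large absolute constant. The algorithm, its threshold and the leading regret term are unchanged. Inequality (1) itself follows whenever $\Delta\log(|\mathcal F_M|/\delta)\le\sqrt{\log T}$.

### A. Our Contributions

*1) A short analysis of `ACB`:* The argument in [1] imports a least-squares risk bound based on Freedman's inequality and converts it to a bound in expectation. It then locates every test statistic relative to the noise variance by two-sided concentration. We replace these steps with one cancellation, display (3), and Markov's inequality. The whole proof for a generic base algorithm is Appendices A and B and the first paragraph of Appendix C.

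*2) A direct treatment of `FALCON`:* The analysis in [2] concerns a run from scratch, whereas `ACB` supplies data collected under possibly wrong classes. A scalar recursion covers this case, so we do not need the regret theorem of [2].

*3) The correct cost of model selection:* We show that neither of the last two entries of (2) can be dropped. We also give a variant of `ACB` with the optimal cost $O(\log(|\mathcal F_{d^*}|/\delta)/\Delta)$. The main proof uses neither result.

## II. Related Work

Foster, Krishnamurthy and Luo [3] introduced model selection for nested linear contextual bandits, moving to a larger class when a test rejects the current one. Marinov and Zimmert [4] showed that oracle rates are impossible for general classes without further assumptions. Our lower bound borrows their family of alternatives, each of which depends on one random bit of the context.

Concurrently with [1], Krishnamurthy and Athey [5] obtained an additive cost under separability for an algorithm built on `FALCON`. A later version [6] uses different structural assumptions and a policy-based test. The method of [1] was extended to reinforcement learning in [7], [8]. Our variant uses the cumulative least-squares statistic of [7] with a different threshold.

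Our tools are classical. Exponential moment bounds on the excess loss are a standard route to fast rates [9], [10], and related martingale bounds appear in bandit theory in [11], [12]. Applying Markov's inequality to a statistic fitted on an independent half of the data is the idea behind universal inference [13]. Our `FALCON` argument condenses the induction of [2] and works one context at a time, as Qin and Zhang [14] do.

## III. Problem Formulation

*Setup:* The pairs $(x_t,r_t)$, with $x_t\in\mathcal X$ and $r_t:\mathcal A\to[0,1]$, are i.i.d., and $|\mathcal A|=K$. The agent chooses $a_t$ using $x_t$, the past and its own randomness, and then observes $r_t(a_t)$. Let $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, and let $\pi^*(x)$ maximize $f^*(x,\cdot)$. The regret is

$$
R(T)=\sum_{t=1}^T\big[r_t(\pi^*(x_t))-r_t(a_t)\big].
$$

Throughout, $T\ge2$ and $\delta\in(0,1)$. We write $\mathbb E_{t-1}$ for expectation given the history before $x_t$ is drawn.

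Besides Markov's and Chebyshev's inequalities, we use three textbook facts.

- **Hoeffding's lemma.** If $\xi$ has mean zero and lies in an interval of length one, then $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.
- **Azuma–Hoeffding.** If $X_t\in[-1,1]$ is adapted, then $\sum_{t\le T}(X_t-\mathbb E_{t-1}X_t)\le\sqrt{2T\log(1/\eta)}$ with probability at least $1-\eta$.
- **Ville's inequality** (for Theorem 2 only). A nonnegative supermartingale started at $1$ ever exceeds $1/\eta$ with probability at most $\eta$.

## IV. Model Selection for Generic Contextual Bandits

The classes $\mathcal F_1\subset\dots\subset\mathcal F_M$ are finite sets of functions $\mathcal X\times\mathcal A\to[0,1]$. We make the two assumptions of [1].

**Assumption 1 (Realizability).** Some class contains $f^*$. The first such class is $\mathcal F_{d^*}$.

**Assumption 2 (Separability).** Let $\Delta(f)=\mathbb E_x\min_a(f(x,a)-f^*(x,a))^2$. There is $\Delta\in(0,1]$ such that $\Delta(f)\ge\Delta$ for all $f\in\mathcal F_{d^*-1}$. Here $\mathcal F_0=\emptyset$.

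### A. Algorithm: Adaptive Contextual Bandits (`ACB`)

We use the sample counts from the analysis in [1]. Epoch $m$ has $2^m$ rounds, and epoch $1$ uses any fixed policy. For $m\ge2$, `ACB` splits epoch $m-1$ into two halves of $2^{m-2}$ rounds and proceeds as follows.

1. For each $j$, compute a least-squares fit $\hat f_j^m\in\mathcal F_j$ on the first half.
2. Let $S_j^m$ be the average squared loss of $\hat f_j^m$ on the second half.
3. Select the least $\ell$ with $S_\ell^m\le S_M^m+\sqrt{m/2^m}$.
4. Run $\mathcal A_{CB}(\mathcal F_\ell)$ during epoch $m$.

*The Base Algorithm:* As in the proof of [1, Lemma 2], the base algorithm uses one randomized policy $p_m(\cdot\mid x)$ throughout epoch $m$. This policy may depend arbitrarily on earlier epochs. Proposition 2(b) shows that `ACB` needs this convention.

For `FALCON`, let $\hat a$ maximize $\hat f_\ell^m(x,\cdot)$. Each $a\ne\hat a$ has probability

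$$
p_m(a\mid x)=\frac1{K+\rho_m\big(\hat f_\ell^m(x,\hat a)-\hat f_\ell^m(x,a)\big)},\qquad
\rho_m=\frac1{30}\sqrt{\frac{K2^{m-1}}{\log(m2^{2m-1}|\mathcal F_\ell|/\delta)}},
$$

and $\hat a$ receives the remaining mass.

### B. Analysis of `ACB`

Define the excess loss and the mean squared error of $f$ in round $t$ by

$$
Z_t(f)=\big(f(x_t,a_t)-r_t(a_t)\big)^2-\big(f^*(x_t,a_t)-r_t(a_t)\big)^2,\qquad
\mu_t(f)=\mathbb E_{t-1}(f-f^*)^2(x_t,a_t).
$$

Under every policy, $\mu_t(f)\ge\Delta(f)$.

**Lemma 1 (Exponential Moments).** For every fixed $f:\mathcal X\times\mathcal A\to[0,1]$,

$$
\mathbb E_{t-1}e^{-Z_t(f)}\le e^{-\mu_t(f)/3}
\qquad\text{and}\qquad
\mathbb E_{t-1}e^{Z_t(f)/4}\le e^{\mu_t(f)/3}.
$$

**Lemma 2 (Model Selection of `ACB`).** Under Assumptions 1 and 2, with probability at least $1-2\delta$, `ACB` selects $\ell=d^*$ in every epoch with $2^m\ge T_0$.

*Proof sketch.* The two bounds of Lemma 1 multiply to one. Hence a function is unlikely to beat $f^*$ on the first half and also lose badly to it on the second. So every realizable class has test loss close to that of $f^*$. By the first bound, every other class has a larger average test loss, by order $\Delta$. Complete proofs of all results are in the Appendix.

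*Regret Guarantee:* As in [1], the regret of the base algorithm is summed over epochs. Precisely, $R_{\mathcal A_{CB}(\mathcal F_{d^*})}(T)$ is the regret that $\mathcal A_{CB}(\mathcal F_{d^*})$ accumulates up to round $T$ in the epochs covered by Lemma 2.

**Theorem 1.** Under Assumptions 1 and 2, with probability at least $1-2\delta$, `ACB` satisfies

$$
R(T)\le 2T_0+R_{\mathcal A_{CB}(\mathcal F_{d^*})}(T).
$$

If $\mathcal A_{CB}$ is `FALCON`, then with probability at least $1-3\delta$,

$$
R(T)\le 18T_0+O\Big(\sqrt{KT\log(|\mathcal F_{d^*}|T/\delta)}\Big).
$$

**Remark 1 (Recovering the printed bound).** If $T\le\Delta^{-2}$, then (1) is trivial because $R(T)\le T$. Otherwise $\log(2/\Delta)=O(\log T)$. If also $\Delta\log(|\mathcal F_M|/\delta)\le\sqrt{\log T}$, all three entries of (2) are $O(\log T/\Delta^2)$, and (1) holds with an absolute constant. For the same reason, (1) holds for every $T$ if $C$ may depend on $|\mathcal F_M|$ and $\delta$.

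**Remark 2 (Model selection cost).** The cost $T_0$ does not grow with $T$, although `ACB` knows neither $T$ nor $\Delta$. The factor $M$ in the failure probability also disappears.

### C. Beyond `ACB`: Arbitrary Base Algorithms

A change of test lets the base algorithm be any black box. At the end of each epoch, let $Q_j$ be the least total squared loss over $\mathcal F_j$ on all rounds so far. Permanently discard class $j$ if

$$
Q_j>Q_k+\log(|\mathcal F_k|/\delta)\quad\text{for some }k\in\{1,\dots,M\}.
$$

Class $M$ always survives. Run $\mathcal A_{CB}$ on the smallest surviving class, and restart it only when that class changes.

**Theorem 2.** Under Assumptions 1 and 2, with probability at least $1-M\delta$, a fresh run of $\mathcal A_{CB}(\mathcal F_{d^*})$ starts after at most

$$
\tau=2+12\log(|\mathcal F_{d^*}|/\delta)/\Delta
$$

rounds and is never interrupted. Thus $R(T)$ is at most $\tau$ plus the regret of that run up to round $T$.

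## V. Lower Bounds on the Cost of Model Selection

This section shows why (1) must be corrected.

**Proposition 1 (Every algorithm).** Fix $\gamma\le1/8$ and $\Delta\le\gamma^2/4$, both reciprocals of positive integers. For every large integer $L$, there are classes $\mathcal F_1\subset\mathcal F_2$ on two actions, with $|\mathcal F_1|=1$ and $\log|\mathcal F_2|\le51L$, such that at $T=L/\Delta$ every algorithm satisfies one of the following.

- (i) On an instance with $d^*=1$, $R(T)\ge L/(2\gamma)$ with probability at least $0.4$.
- (ii) On an instance with $d^*=2$ and separation $\Delta$, $R(T)\ge\gamma L/(5\Delta)$ with probability at least $0.4$.

**Remark 3 (The factor $1/\Delta$ is needed).** Take $\delta=0.01$ and $L$ large. The `FALCON` form of (1) is $O(L)$ in case (i) and $O(L/\sqrt\Delta)$ in case (ii), with absolute constants. Choosing $\gamma$ small and then $\Delta$ small contradicts it in either case. Moreover, any algorithm with regret $O(L)$ on the first instance must pay $\Omega(\log|\mathcal F_{d^*}|/\Delta)$ on one of the others. In this sense the cost in Theorem 2 is optimal.

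**Proposition 2 (`ACB`).**

- (a) For arbitrarily large $T$, there are a value of $\delta$ and an instance with $K=M=2$ and $d^*=\Delta=1$ on which `ACB` with `FALCON` has regret $\Omega(T^{7/8})$ with probability greater than $5\delta$. The `FALCON` form of (1) is $\widetilde O(T^{3/4})$ there, so the third entry of (2) cannot be dropped.
- (b) If the base algorithm may change its policy within an epoch, `ACB` can have linear regret even though $\mathcal A_{CB}(\mathcal F_{d^*})$ has none.

## VI. Conclusion

The model selection guarantee of `ACB` follows from two reciprocal exponential moment bounds. The proof removes the horizon from the cost and corrects its dependence on the class sizes and the confidence level. We have not addressed the separate results of [1] on infinite classes and linear bandits.

## Appendix

### A. Proof of Lemma 1

Condition on the past and on $(x_t,a_t)$. Put $h=(f-f^*)(x_t,a_t)$ and $\xi=r_t(a_t)-f^*(x_t,a_t)$, so that $Z_t(f)=h^2-2h\xi$. Let $c=\lambda+\lambda^2/2$. Hoeffding's lemma, followed by convexity in $h^2\in[0,1]$, gives

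$$
\mathbb E\big[e^{\lambda Z_t(f)}\mid \text{past},x_t,a_t\big]\le e^{ch^2}\le1+(e^c-1)h^2 .
$$

For $\lambda=-1$ we have $e^c-1=e^{-1/2}-1<-1/3$. For $\lambda=1/4$ we have $e^c-1=e^{9/32}-1<1/3$. Average over $(x_t,a_t)$ and use $1+u\le e^u$. ∎

### B. Proof of Lemma 2

Fix $m\ge2$, and put $n=2^{m-2}$ and $s=\sqrt{m/2^m}$. Condition on the history before epoch $m-1$, so that the rounds of that epoch are i.i.d. Let $U(f)$ and $V(f)$ be the sums of $Z_t(f)$ over its first and second halves, and write $V_j=V(\hat f_j^m)$. Class $j$ passes the test exactly when $V_j-V_M\le ns$.

If $j\ge d^*$, least squares gives $U(\hat f_j^m)\le U(f^*)=0$. The halves are independent and share the same value $\mu(f)$ of $\mu_t(f)$. So Lemma 1 gives

$$
\mathbb Ee^{V_j/4}\le\sum_{f\in\mathcal F_j}\mathbb Ee^{V(f)/4}\,\mathbb Ee^{-U(f)}
\le\sum_{f\in\mathcal F_j}e^{n\mu(f)/3}e^{-n\mu(f)/3}=|\mathcal F_j|. \tag{3}
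$$

The fit $\hat f_M^m$ is independent of the second half, and $\mu\ge\Delta$ on $\mathcal F_{d^*-1}$. So the first bound of Lemma 1 also gives

$$
\mathbb Ee^{-V_M}\le1,\qquad
\mathbb E\sum_{f\in\mathcal F_{d^*-1}}e^{n\Delta/3-V(f)}\le|\mathcal F_M|. \tag{4}
$$

Let $L_j=\log(2^m|\mathcal F_j|/\delta)$. By Markov's inequality applied to (3) and (4), each of the four statements

$$
V_{d^*}\le4L_{d^*},\qquad V_M\le4L_M,\qquad V_M\ge-L_{d^*},\qquad
\min_{j<d^*}V_j\ge n\Delta/3-L_M
$$

fails with probability at most $\delta2^{-m}$. Hence, with probability at least $1-2\delta$, all four hold for every $m\ge2$. On this event, class $d^*$ passes and every smaller class fails, provided

$$
5L_{d^*}\le ns<n\Delta/3-5L_M. \tag{5}
$$

Suppose $2^m\ge T_0$. For $C_0$ large, the three entries of (2) give, respectively,

$$
s\le\Delta/40,\qquad \log(|\mathcal F_M|/\delta)\le n\Delta/40,\qquad \log(|\mathcal F_{d^*}|/\delta)\le ns/10 .
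$$

Also $\log 2^m\le m=4ns^2\le ns/10$. Therefore $5L_{d^*}\le ns$ and $ns+5L_M\le\frac32ns+\frac18n\Delta<\frac13n\Delta$, which is (5). ∎

### C. Proof of Theorem 1

Let $m_0$ be the least $m$ with $2^m\ge T_0$. The earlier epochs contain fewer than $2^{m_0}\le2T_0$ rounds, each with regret at most one. On the event of Lemma 2, every later round is played by $\mathcal A_{CB}(\mathcal F_{d^*})$. This proves the first claim.

*Estimation error for `FALCON`:* For $m\ge m_0$, write $f_m=\hat f_{d^*}^m$, take $\rho_m$ with $\ell=d^*$, and put

$$
w_m(x)=\sum_ap_m(a\mid x)(f_{m+1}-f^*)^2(x,a).
$$

Use the notation of Appendix B for the data of epoch $m$, so that $n=2^{m-1}$ and $\mathbb E_xw_m=\mu(f_{m+1})$. As in (3),

$$
\mathbb Ee^{n\mu(f_{m+1})/3}\le\sum_{f\in\mathcal F_{d^*}}\mathbb Ee^{n\mu(f)/3-U(f)}\le|\mathcal F_{d^*}|.
$$

By Markov's inequality, with probability at least $1-\delta/2$, for all $m\ge m_0$,

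$$
\mathbb E_xw_m\le\frac{3\log(2^m|\mathcal F_{d^*}|/\delta)}{2^{m-1}}\le\frac K{\rho_m^2}. \tag{6}
$$

We work on this event and that of Lemma 2.

*A recursion at each context:* Fix $x$ and drop it from the notation. Let $G(a)=\max f^*-f^*(a)$ and $G_m(a)=\max f_m-f_m(a)$. The greedy action has probability at least $1/K$, so the definition of $p_m$ gives

$$
\sum_ap_m(a)G_m(a)\le K/\rho_m,\qquad 1/p_m(a)\le K+\rho_mG_m(a). \tag{7}
$$

Define

$$
e_m=\max_a\big\{|f_m(a)-f^*(a)|-G(a)/2\big\}\in[0,1].
$$

Then $f_m\le\max f^*+e_m$ at every action, and $f_m\ge\max f^*-e_m$ at an optimal action. Thus $|\max f_m-\max f^*|\le e_m$, and so

$$
|G_m(a)-G(a)|\le G(a)/2+2e_m. \tag{8}
$$

By (7) and (8), the mean regret at this context satisfies

$$
\sum_ap_m(a)G(a)\le2K/\rho_m+4e_m. \tag{9}
$$

By the AM–GM inequality, (7) and (8),

$$
|f_{m+1}(a)-f^*(a)|\le\sqrt{\frac{w_m}{p_m(a)}}
\le2\rho_mw_m+\frac1{8\rho_mp_m(a)}
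\le2\rho_mw_m+\frac K{8\rho_m}+\frac{3G(a)}{16}+\frac{e_m}4 .
$$

Subtract $G(a)/2$, maximize over $a$, and average over $x$ using (6). With $\bar e_m=\mathbb E_xe_m$, we obtain

$$
\bar e_{m+1}\le\bar e_m/4+3K/\rho_m. \tag{10}
$$

*Summing over epochs:* Let $N$ be the epoch containing round $T$, so that $2^N\le T+1$. Set

$$
A=\sum_{m=m_0}^N2^m\bar e_m,\qquad
B=\sum_{m=m_0}^N\frac{2^mK}{\rho_m}=O\Big(\sqrt{KT\log(|\mathcal F_{d^*}|T/\delta)}\Big),
$$

where the estimate of $B$ is a geometric sum. By (10) and $\bar e_{m_0}\le1$, we have $A\le2T_0+A/2+6B$, that is, $A\le4T_0+12B$.

By (9), the conditional mean regrets of all $T$ rounds sum to at most $2T_0+2B+4A\le18T_0+50B$. By Azuma–Hoeffding, $R(T)$ exceeds that sum by at most $\sqrt{2T\log(2/\delta)}$, except with probability $\delta/2$. The total failure probability is at most $3\delta$. ∎

### D. Proof of Theorem 2

Put $\lambda_k=\log(|\mathcal F_k|/\delta)$. By Lemma 1, $\exp\big(t\Delta(f)/3-\sum_{u\le t}Z_u(f)\big)$ is a supermartingale under any rule for choosing actions. By Ville's inequality and a union bound, with probability at least $1-M\delta$,

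$$
\sum_{u\le t}Z_u(f)\ge t\Delta(f)/3-\lambda_k\qquad\text{for all }t,\ k\text{ and }f\in\mathcal F_k .
$$

Subtract the total loss of $f^*$ from every $Q_j$, which does not affect the test. Then $Q_{d^*}\le0\le Q_k+\lambda_k$ for all $k$, so $d^*$ is never discarded.

For $j<d^*$, at time $t$ we have $Q_j-Q_{d^*}\ge t\Delta/3-\lambda_{d^*}$. Thus $j$ is discarded no later than the first epoch end $t>6\lambda_{d^*}/\Delta$. Successive epoch ends follow $t\mapsto2t+2$, starting from $0$, so this time is at most $\tau$. ∎

### E. Proof of Proposition 1

*The instances:* Let $N=\lceil100Te^{50L}\rceil$. Contexts are uniform on $\{\pm1\}^N$, and rewards are Bernoulli. With $\epsilon_1=\sqrt\Delta$ and $\epsilon_2=3\gamma$, define

$$
f_0(x,1)=\tfrac12,\qquad f_0(x,2)=\tfrac12-\gamma,\qquad f_i(x,a)=f_0(x,a)+\epsilon_ax^{(i)}\quad(1\le i\le N).
$$

Take $\mathcal F_1=\{f_0\}$ and $\mathcal F_2=\{f_0,\dots,f_N\}$. Write $\mathbb P_i$ for the law when $f^*=f_i$. For $i\ge1$ the separation is $\Delta$.

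Let $E$ be the event that action 2 is played fewer than $k=L/\gamma^2\le T/4$ times. When computing $\mathbb P_i(E)$, we may assume that the algorithm plays only action 1 after its $k$th play of action 2.

*Indistinguishability:* The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ for the observations of the first $t$ rounds is

$$
W_{i,t}=\prod_{u\le t}\big(1+x_u^{(i)}Y_u\big),\qquad
Y_u=\epsilon_{a_u}\frac{r_u(a_u)-f_0}{f_0(1-f_0)},
$$

with $f_0$ evaluated at $(x_u,a_u)$. Under $\mathbb P_0$, given the past and $(x_u,a_u)$, the variable $Y_u$ has mean zero and variance $v_u\le5\epsilon_{a_u}^2\le1$. Also $\sum_uv_u\le5(T\Delta+9\gamma^2k)=50L$. Since $W_{i,t}^2\exp(-\sum_{u\le t}v_u)$ is a supermartingale, $W_{i,t}$ has second moment at most $e^{50L}$.

The average $\overline W_t=N^{-1}\sum_iW_{i,t}$ is a martingale with increments $Y_tN^{-1}\sum_iW_{i,t-1}x_t^{(i)}$. Because $v_t\le1$ and the signs $x_t^{(i)}$ are orthonormal given the past, each increment has second moment at most $e^{50L}/N$. Hence $\overline W_T$ has mean $1$ and variance at most $1/100$, which gives

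$$
N^{-1}\sum_{i\ge1}\mathbb P_i(E)\ge\mathbb P_0(E)-0.1 .
$$

So either $\mathbb P_0(E^c)\ge0.45$, or $\mathbb P_i(E)\ge0.45$ for some $i\ge1$.

*Regret:* Return to the original algorithm. Under $f_0$, on $E^c$, the gaps of the played actions sum to at least $\gamma k=L/\gamma$.

Under $f_i$, action 1 has gap at least $\gamma$ whenever $x^{(i)}=1$. If this happens in $H$ rounds, then on $E$ the gaps sum to at least $\gamma(H-T/4)$.

By Chebyshev's inequality, with probability at least $0.95$, we have $H\ge T/2-O(\sqrt T)$ and $R(T)$ is within $O(\sqrt T)$ of the sum of the gaps. Since $\sqrt T=o(L)$, either (i) or (ii) holds. ∎

### F. Proof of Proposition 2

(a) Take $m$ large, with $n$ and $s$ as in Appendix B. Put $T=2^{m+1}-2$ and $\delta=e^{-64ns}$.

There are two contexts. At the common one, the two actions pay $1$ and $0$. At the rare one, which has probability $16s$, both pay the outcome of one fair coin. Let $\mathcal F_1=\{f^*\}$. Let $\mathcal F_2$ consist of $\lceil\exp(2^{3m/4})\rceil$ functions that agree with $f^*$ at the common context and equal a constant $c$ at the rare one, including $c=0$ and $c=1/2$.

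With probability at least $1/2$, each half of epoch $m-1$ has between $8ns$ and $32ns$ rare rounds. Given this, all their coins are zero with probability at least $2^{-64ns}$. In that case the fit in $\mathcal F_2$ has $c=0$, and $S_1^m-S_2^m\ge2s$. So `ACB` selects class 2, and $\rho_m\le2^{m/8}$.

At each common context of epoch $m$, `FALCON` then plays the bad action with probability $1/(2+\rho_m)$. No round has negative regret. Hence $R(T)=\Omega(T^{7/8})$ with probability at least $2^{-64ns}/4>5\delta$.

On the other hand, $\log|\mathcal F_2|=O(T^{3/4})$ and $\log(1/\delta)=O(\sqrt{T\log T})$. So the `FALCON` form of (1) is $\widetilde O(T^{3/4})$.

(b) Take one context and deterministic rewards $f^*=(1,1,0)$. Let $\mathcal F_1=\{(\frac12,\frac12,1)\}$ and $\mathcal F_2=\mathcal F_1\cup\{f^*,(1,0,0)\}$, so that $\Delta=1/4$.

Given $\mathcal F_1$, the base algorithm plays action 3. Given $\mathcal F_2$, it plays action 1 in the first half of the epoch and action 2 in the second, and so has no regret. After such an epoch, least squares over $\mathcal F_2$ may return $(1,0,0)$. Then $S_1^m=1/4<1=S_2^m$, and class 1 is selected. Thus, after epoch 1, at least one of any two consecutive epochs is spent on action 3. ∎
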